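# Sample Complexity of the Bi-Lipschitz Cyclically Monotone Copula Graphical Model with Many Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

The cyclically monotone copula graphical model of Zhang, Li and Xue Gaussianizes the $d$ attributes of each node by an unknown Brenier map. For bi-Lipschitz maps, their convergence rate tends to zero only if $d=o(\log n)$. We study how far this restriction can be relaxed. Fix the Lipschitz constant $\rho>1$ and a bound $\kappa\ge3$ on the block row sums of the precision matrix, and let the block of every edge have mean singular value at least $\theta$. For $C/d\le\theta\le c$ and $3\le p\le e^d$ nodes, we prove that the sample size needed to recover the graph satisfies
$$\log n\asymp\theta^{-1}\log(\theta d).$$
The lower bound comes from a random bi-Lipschitz Brenier map that is indistinguishable from additive Gaussian measurement error. The matching estimator is not computationally efficient. The same example shows that uniformly consistent covariance estimation in blockwise Frobenius norm requires $d=o\{(\log n/\log\log n)^2\}$.

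## 1 Introduction

A multi-attribute graphical model describes conditional independence among $p$ random vectors in $\mathbb R^d$. Zhang, Li and Xue (2024), cited below as ZLX, assume that these vectors become jointly Gaussian once each is sent to $N(0,I_d)$ by its optimal transport map. Related models appear in Bryan, Niles-Weed and Hoff (2021) and Fan and Henry (2023). When the maps and their inverses are $\rho$-Lipschitz, ZLX estimate the latent scores and their covariance at rate $n^{-1/(4\vee d)}$, up to logarithms, and deduce selection consistency. This rate is small only when $n$ is exponential in $d$. For large $d$ they therefore confine the non-Gaussianity to a low-dimensional subspace.

We ask how many observations the unrestricted model needs when $d$ is large. The answer is governed by
$$\delta_{n,d}=\frac{\log(ed/\log n)}{\log n}.$$
Fix $\rho>1$ and $\kappa\ge3$, and suppose that $d^{1/c_0}\le n\le e^{c_0d}$ and $3\le p\le\exp(n^{c_0})$ for a small constant $c_0$. We show that three quantities are of exact order $\delta_{n,d}$:

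1. the smallest edge strength, measured by mean singular value, at which the graph can be recovered;
2. the minimax squared error, per attribute, of the latent scores;
3. the minimax error of the covariance blocks in normalized nuclear norm, up to rotations within nodes.

Thus edges of a fixed small strength $\theta$ can be found with polynomially many observations in $d$, and the degree of the polynomial must be of order $1/\theta$.

The lower bound uses the fact that conditioning on a noisy copy of the middle node of a path leaves its endpoints dependent. We construct a random convex function whose gradient is $\rho$-bi-Lipschitz on all of $\mathbb R^d$. On $n$ Gaussian points, this gradient is within total variation $1/n$ of the identity plus independent noise with variance of order $\delta_{n,d}$. A path with one such margin cannot be distinguished from a Gaussian triangle.

The minimax theory of transport maps mostly keeps $d$ fixed (Hütter and Rigollet, 2021; Manole et al., 2024). The closest high-dimensional result is due to Bizeul and Klartag (2025). They obtain the rate $\log d/\log n$ for regression of a scalar Lipschitz function under Gaussian design when $d^5\le n\le e^{c\sqrt d\log d}$. Here the map is a gradient field, it must be hard to learn in order $d$ coordinates at once, and the target is a graph for which the map is a nuisance. To our knowledge, no lower bound for this problem has been published.

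Hiding noise in a rough function is a familiar device in variance estimation (Wang et al., 2008; Aronow and Lopatto, 2026) and in conditional independence testing (Shah and Peters, 2020). Our version combines the spherical spin glass of Crisanti and Sommers (1992), a spiral in the spirit of Nash (1954), and the extension formula of Azagra, Le Gruyer and Mudarra (2018). Our upper bound uses Hermite truncation, as Bizeul and Klartag do, together with semi-dual minimization over a finite class (Vacher and Vialard, 2022; Divol, Niles-Weed and Pooladian, 2022).

Section 2 fixes the setting. Section 3 gives the construction, Section 4 the lower bounds, and Section 5 the matching estimators. Section 6 treats the projected model. All proofs are in the Supplementary Material that follows Section 7.

## 2 Background

### 2.1 The Cyclically Monotone Copula Model

Let $Q=N(0,I_d)$. Write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

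For $\rho>1$, let $\mathcal C_\rho$ be the set of $\psi:\mathbb R^d\to\mathbb R$ such that $\psi-|\cdot|^2/(2\rho)$ and $\rho|\cdot|^2/2-\psi$ are convex. This class is closed under the Legendre transform $\psi\mapsto\psi^*$. We observe $n$ independent copies $X^1,\dots,X^n$ of $X=(X_1,\dots,X_p)$, where
$$X_j=\nabla\psi_j(Z_j),\qquad \psi_j\in\mathcal C_\rho,\qquad Z\sim N(0,\Sigma),\qquad\Sigma_{jj}=I_d.\tag{1}$$
The Gaussianizing map is $T_j=\nabla\psi_j^*$, and $\psi_j\in\mathcal C_\rho$ is equivalent to assumptions (A1) and (A2) of ZLX. With $\Theta=\Sigma^{-1}$, the graph $\mathcal G$ joins $j\ne l$ when $\Theta_{jl}\ne0$.

### 2.2 Edge Strength and Loss Functions

Let $\mathcal S(\kappa,\theta)$ be the set of positive definite $\Sigma$ with identity diagonal blocks such that

- (B1) $\max_j\sum_l\|\Theta_{jl}\|_{\rm op}\le\kappa$;
- (B2) $\|\Theta_{jl}\|_*\ge\theta d$ for every edge $(j,l)$.

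A block $\theta I_d$ has strength $\theta$. We write $\mathcal P(\rho,\kappa,\theta)$ for the distributions (1) with $\Sigma\in\mathcal S(\kappa,\theta)$. For estimated scores and covariances, define
$$L(\hat Z)=\max_j\frac1{n\sqrt d}\sum_{i=1}^n|\hat Z_j^i-Z_j^i|,\qquad
\Delta(\hat\Sigma)=\min_{O_1,\dots,O_p}\max_{j,l}\frac1d\|\hat\Sigma_{jl}-O_j\Sigma_{jl}O_l^{\mathsf T}\|_*,$$
where the $O_j$ are orthogonal. The first is the loss in Lemma 2 of ZLX, normalized and maximized over nodes. The rotations in the second preserve the graph and the class $\mathcal S(\kappa,\theta)$.

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences, and $c_0$ is a fixed, sufficiently small absolute constant. We take $d\ge2$. The condition $d\le n\le e^{c_0d}$ then forces $d$ to be large.

## 3 A Brenier Map That Imitates Measurement Error

We first build a Gaussian field whose gradient is exactly standard normal at every nonzero point, and nearly independent across typical points. For an integer $k\ge2$, let $\mathcal H=\mathbb R^2\otimes(\mathbb R^d)^{\otimes k}$. Set $\Phi(0)=0$ and
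$$\Phi(u)=\frac{|u|}{\sqrt k}\;a(|u|)\otimes\Big(\frac u{|u|}\Big)^{\otimes k},\qquad
a(\nu)=\big(\cos(\sqrt{k-1}\log\nu),\ \sin(\sqrt{k-1}\log\nu)\big).$$
Let $\Gamma$ be a standard Gaussian vector in $\mathcal H$, and define $V(u)=\langle\Gamma,\Phi(u)\rangle$. On each sphere, $V$ is a spherical $k$-spin Hamiltonian. The factor $a$ raises the variance of the radial derivative from $1/k$ to $1$.

**Lemma 1.** *Let $u,u'\ne0$, and let $q$ be the cosine of the angle between them. For all $w,w'\in\mathbb R^d$:*

*(a) $|D\Phi(u)w|=|w|$;*

*(b) $|\langle D\Phi(u)w,D\Phi(u')w'\rangle|\le4k|q|^{k-2}|w||w'|$;*

*(c) $\|D^2\Phi(u)\|\le C\sqrt k/|u|$ and $\|D^3\Phi(u)\|\le Ck^3/|u|^2$, as multilinear maps.*

We control the Taylor remainder of $V$ at one point at a time, and then modify $V$ away from the points where that control holds.

**Lemma 2.** *Let $2\le k\le d$, with $d$ sufficiently large, and fix $u\ne0$. With probability at least $1-e^{-d}$,*
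$$|V(u+w)-V(u)-\langle\nabla V(u),w\rangle|\le\frac{C\sqrt{kd}}{|u|}\,|w|^2\quad\text{for all }w\in\mathbb R^d.$$

**Lemma 3.** *Let $m>0$, and let $\mathcal U$ be the set of $u\ne0$ such that $|V(u+w)-V(u)-\langle\nabla V(u),w\rangle|\le m|w|^2/2$ for all $w$. There is a function $\tilde V$ such that both $m|\cdot|^2/2\pm\tilde V$ are convex and $\nabla\tilde V=\nabla V$ on $\mathcal U$.*

These lemmas give the main construction.

**Theorem 1.** *Let $d\le n\le e^{c_0d}$ and $1\le\lambda^2\le(1+\rho)/2$. Put $\Lambda=\operatorname{diag}(\lambda I_{\lfloor d/2\rfloor},\lambda^{-1}I_{\lceil d/2\rceil})$, and suppose that*
$$\sigma^2\le c\lambda^2(1-1/\rho)^2\delta_{n,d}.$$
*There is a random $\psi\in\mathcal C_\rho$ such that, if $Z^i,\xi^i$ are independent draws from $Q$, independent of $\psi$, then the laws of*
$$\big(Z^i,\nabla\psi(Z^i)\big)_{i\le n}\qquad\text{and}\qquad\big(Z^i,\Lambda^2Z^i+\sigma\Lambda\xi^i\big)_{i\le n}$$
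*are within total variation distance $1/n$.*

For $\lambda=1$, the second experiment is the measurement error model $X=Z+\sigma\xi$. The two experiments remain indistinguishable even when the latent scores are revealed. Larger values of $\lambda$ give a better dependence on $\rho$.

## 4 Minimax Lower Bounds

Define $\underline\eta=c\min\{1,(\rho-1)^2\delta_{n,d}\}$, with $c$ sufficiently small.

**Theorem 2.** *Let $d\le n\le e^{c_0d}$, $p\ge3$, $\kappa\ge3$ and $0<\theta\le\underline\eta$. For any estimators $\hat{\mathcal G}$, $\hat Z$ and $\hat\Sigma$, each of the events*
$$\hat{\mathcal G}\ne\mathcal G,\qquad L(\hat Z)^2\ge\underline\eta,\qquad\Delta(\hat\Sigma)\ge\underline\eta$$
*has probability at least $1/3$ under some distribution in $\mathcal P(\rho,\kappa,\theta)$.*

Since $\|A\|_{\rm F}\ge\|A\|_*/\sqrt d$, the theorem also bounds the blockwise Frobenius loss in Theorem 1 of ZLX from below by $\sqrt d\,\underline\eta$.

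**Corollary 1.** *Fix $\rho>1$ and let $p\ge3$. If some estimator satisfies $\max_{j,l}\|\hat\Sigma_{jl}-\Sigma_{jl}\|_{\rm F}\to0$ in probability as $n\to\infty$, uniformly over model (1), then $d=o\{(\log n/\log\log n)^2\}$.*

**Remark 1.** The hard instances have at most one non-Gaussian node. For fixed $\rho$, the proof can be run with $\lambda=1$. Every block of $\Theta$ is then a multiple of $I_d$, as in simulation Models A and B of ZLX.

**Remark 2.** If $\rho\ge1+\sqrt d$, then $\underline\eta$ is an absolute constant throughout the range of Theorem 2. Edges of small constant strength then require exponentially many observations.

## 5 Estimation and Matching Rates

In this section we assume

- (B3) $d^{1/c_0}\le n\le e^{c_0d}$, $\ \log p\le n^{c_0}$, and $1+1/d\le\rho\le d$.

The estimators use $\rho$, and the graph estimator also uses $\kappa$ and $\theta$.

### 5.1 Estimation of the Transformations

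Let $M=n^{c_0}$ and $\mathcal F=\{\psi\in\mathcal C_\rho:\psi(0)=0,\ |\nabla\psi(0)|\le M^2\}$. We write $\operatorname{poly}(M)$ for any quantity bounded by a fixed power of $M$ whose exponent does not depend on $c_0$.

**Lemma 4.** *Under (B3), there is a finite $\mathcal N\subset\mathcal F$ with $\log|\mathcal N|=\operatorname{poly}(M)$ such that, for every $\psi\in\mathcal F$,*
$$\min_{\chi\in\mathcal N}\|\nabla\chi-\nabla\psi\|^2_{L^2(Q)}\le C(\rho-1/\rho)^2d\,\delta_{n,d}+n^{-2}.$$

We center at the first observation and minimize the semi-dual criterion:
$$\hat\psi_j\in\operatorname*{argmin}_{\chi\in\mathcal N}\Big\{\frac1{n-1}\sum_{i=2}^n\chi^*(X_j^i-X_j^1)+\int\chi\,dQ\Big\},\qquad\hat Z_j^i=\nabla\hat\psi_j^*(X_j^i-X_j^1).\tag{2}$$

### 5.2 Estimation of the Graph

Applying the Cauchy–Schwarz inequality to the estimated scores bounds the covariance error only by order $\sqrt{\delta_{n,d}}$. After whitening, however, the first-order error is a rotation, which does not affect the graph. Let $h(x)=\max(x,1/4)^{-1/2}$ act on symmetric matrices through their eigenvalues.

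**Lemma 5.** *Let $W_j$ be a function of $Z_j$ with $\mathbb E|W_j-Z_j|^2\le\alpha$ for every $j$, and let $S_{jl}=\operatorname{cov}(W_j,W_l)$. There are orthogonal matrices $O_j$ such that, for all $j,l$,*
$$\|h(S_{jj})S_{jl}h(S_{ll})-O_j\Sigma_{jl}O_l^{\mathsf T}\|_*\le12\alpha.$$

Let $\hat S$ be the sample covariance of $\hat Z^2,\dots,\hat Z^n$, and put $\hat\Sigma_{jl}=h(\hat S_{jj})\hat S_{jl}h(\hat S_{ll})$. Let $\check\Sigma$ minimize $\max_{j,l}\|\check\Sigma_{jl}-\hat\Sigma_{jl}\|_*$ over the compact set $\mathcal S(\kappa,\theta)$. We take $\hat{\mathcal G}$ to be the graph of $\check\Sigma^{-1}$.

**Theorem 3.** *Assume (1) and (B3), and let $\bar\eta=C(\rho^2-1)^2\delta_{n,d}$. With probability at least $1-1/n$,*
$$L(\hat Z)^2\le\bar\eta\qquad\text{and}\qquad\Delta(\hat\Sigma)\le\bar\eta.$$
*If also $\Sigma\in\mathcal S(\kappa,\theta)$ with $\theta>2\kappa^2\bar\eta$, then $\hat{\mathcal G}=\mathcal G$ on the same event.*

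For bounded $\rho$ and $\kappa$, Theorems 2 and 3 agree up to constants, including the factor $(\rho-1)^2$ when $\rho$ is near one. No irrepresentable condition is needed.

**Corollary 2.** *Fix $\rho>1$ and $\kappa\ge3$. Let $n^*$ be the least sample size at which some estimator recovers $\mathcal G$ with probability at least $3/4$ throughout $\mathcal P(\rho,\kappa,\theta)$. There are $c,C>0$, depending only on $\rho$ and $\kappa$, such that for $C/d\le\theta\le c$ and $3\le p\le e^d$,*
$$(\theta d)^{c/\theta}\le n^*\le(\theta d)^{C/\theta}.$$

**Remark 3.** Matching the data to an independent Gaussian reference sample, as in ZLX, does not recover the scores in this regime. Suppose $T_j$ is the identity and $\log n=o(d)$. By Gaussian tail bounds, all data and reference points have squared length $(1+o_P(1))d$, and all inner products between the two samples are $o_P(d)$. Every matching therefore has normalized score error $\sqrt2+o_P(1)$ at node $j$.

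## 6 The Projected Model

The projected model of ZLX has potentials
$$\psi_j(z)=\phi_j(U_j^{\mathsf T}z)+\tfrac12|z-U_jU_j^{\mathsf T}z|^2,\tag{3}$$
where $U_j$ is an unknown $d\times r$ matrix with orthonormal columns. We take $\phi_j$ in the class $\mathcal C_\rho$ on $\mathbb R^r$. ZLX analyze $r=1$, assuming that each margin is bounded away from the Gaussian, and leave $r>1$ open. For large $r$ we obtain matching bounds without that assumption.

**Theorem 4.** *Assume (B3), and let $r\le d$ be known, with $n\le e^{c_0r}$. Theorems 2 and 3 hold for submodel (3), with a suitable net in (2), after replacing $\underline\eta$ and $\bar\eta$ by*
$$c\,\frac rd\min\{1,(\rho-1)^2\delta_{n,r}\}\qquad\text{and}\qquad C\,\frac rd(\rho^2-1)^2\delta_{n,r}.$$

## 7 Conclusion

For fixed $\rho$ and $\kappa$, in the range of Corollary 2, graph recovery has sample complexity $(\theta d)^{b/\theta}$ with $b$ bounded above and below by positive constants. Three questions remain open. We have no upper bound matching Corollary 1. For large $\rho$, our bounds differ by a factor of order $\rho^2$. Finally, (2) searches a very large net, and we do not know whether its rate can be attained in time polynomial in $n$.

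## Supplementary Material

### S.1 Proof of Lemma 1

Write $\nu=|u|$, $e=u/\nu$ and $w=se+w_\perp$ with $w_\perp\perp e$. Let $a^\perp$ be $a$ rotated by a right angle. Then
$$\sqrt k\,D\Phi(u)w=s\,(a+\sqrt{k-1}\,a^\perp)\otimes e^{\otimes k}+\sum_{i=1}^ka\otimes e^{\otimes(i-1)}\otimes w_\perp\otimes e^{\otimes(k-i)}.$$
These $k+1$ terms are orthogonal. The first has norm $\sqrt k|s|$, and each other term has norm $|w_\perp|$. This proves (a), and shows that $\Phi$ is 1-Lipschitz.

For (b), pair one term for $(u,w)$ with one for $(u',w')$. At least $k-2$ tensor slots contribute a factor $q$. Summing over pairs gives the bound $k^{-1}(\sqrt k+k)^2|q|^{k-2}|w||w'|$.

For (c), differentiate along a line with unit speed. For $1\le j\le3$,
$$|\nu^{(j)}|\le C\nu^{1-j},\qquad|e^{(j)}|\le C\nu^{-j},\qquad|a^{(j)}|\le Ck^{j/2}\nu^{-j}.$$
Let $\Psi=a\otimes e^{\otimes k}$. Each factor is a unit vector and so is orthogonal to its derivative. Hence $|\Psi'|^2=|a'|^2+k|e'|^2\le Ck/\nu^2$.

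In $\Psi''$, the terms with both derivatives on one factor have total norm at most $Ck/\nu^2$. The terms indexed by pairs of distinct factors are mutually orthogonal, and their sum has norm at most $2|\Psi'|^2$. Thus $|\Psi''|\le Ck/\nu^2$. The triangle inequality gives $|\Psi'''|\le Ck^3/\nu^3$. Now apply Leibniz's rule to $\Phi=k^{-1/2}\nu\Psi$ and polarize. ∎

### S.2 Proof of Lemma 2

Let $\ell=|u|/(2\sqrt k)$ and $R(w)=\Phi(u+w)-\Phi(u)-D\Phi(u)w$. We must show that $|\langle\Gamma,R(w)\rangle|\le C\sqrt d\,|w|^2/\ell$ for all $w$.

By Lemma 1(a) and (c), $R$ is Lipschitz on $\{|w|\le s\}$ with constant $b_s=C\min(s/\ell,1)$. Also $R(0)=0$. The Sudakov–Fernique inequality, applied against a linear Gaussian process, gives $\mathbb E\sup_{|w|\le s}\langle\Gamma,R(w)\rangle\le b_ss\sqrt d$. This supremum is $b_ss$-Lipschitz in $\Gamma$, so Gaussian concentration yields
$$\mathbb P\Big\{\sup_{|w|\le s}|\langle\Gamma,R(w)\rangle|>b_ss(\sqrt d+x)\Big\}\le2e^{-x^2/2}.$$
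Take $s=2^j\ell$ and $x=2\sqrt d\max(1,2^j)$ for each integer $j\ge-d^2$. Each threshold is at most $C\sqrt d\,s^2/\ell$, and the failure probabilities sum to at most $2(d^2+2)e^{-2d}$. This proves the claim for $|w|\ge s_0:=2^{-d^2}\ell$.

For $0<|w|<s_0$, put $\bar w=s_0w/|w|$. The second-order Taylor terms of $R(w)/|w|^2$ and $R(\bar w)/s_0^2$ coincide. By Lemma 1(c),
$$\big|R(w)/|w|^2-R(\bar w)/s_0^2\big|\le Ck^3s_0/|u|^2\le Cd^32^{-d^2}/\ell.$$
Since $\dim\mathcal H\le2d^d$, Markov's inequality gives $|\Gamma|\le e^d(2d^d)^{1/2}$ except with probability $e^{-2d}$. The inner product of $\Gamma$ with the difference above is then at most $C/\ell$ in absolute value, so the claim passes from $\bar w$ to $w$. The total failure probability is at most $(2d^2+5)e^{-2d}\le e^{-d}$. ∎

### S.3 Proof of Lemma 3

If $\mathcal U$ is empty, take $\tilde V=0$. Otherwise we use the convex envelope construction of Azagra, Le Gruyer and Mudarra (2018).

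Let $H=V+m|\cdot|^2/2$. For $u\in\mathcal U$, let $A_u$ be the affine tangent to $H$ at $u$, and let $B_u=A_u+m|\cdot-u|^2$. By the definition of $\mathcal U$, we have $A_u\le H\le B_{u'}$ for all $u,u'\in\mathcal U$. Hence $J=\sup_{u'\in\mathcal U}B_{u'}^*$ satisfies $B_u^*\le J\le A_u^*$.

The function $J$ is proper, closed and $1/(2m)$-strongly convex. Therefore $J^*$ is convex with a $2m$-Lipschitz gradient. Also $A_u\le J^*\le B_u$, which forces $\nabla J^*(u)=\nabla H(u)$. Take $\tilde V=J^*-m|\cdot|^2/2$. ∎

The set $\{(\Gamma,u):u\in\mathcal U\}$ is $\sigma$-compact, so this construction is Lebesgue measurable in $\Gamma$.

### S.4 Proof of Theorem 1

Write $\delta=\delta_{n,d}$, and note that $1/\log n\le\delta\le3$. Choose $k=\lceil48/\delta\rceil+2$. Then $k\le57/\delta$, and $k\le d$ because $\log n\le c_0d$.

*The potential.* Let $m=C\sqrt k/\lambda$, with $C$ large enough that, by Lemma 2,
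$$\mathbb P(u\notin\mathcal U)\le e^{-d}\quad\text{whenever }|u|\ge\lambda\sqrt d/2.\tag{4}$$
With $\tilde V$ from Lemma 3, define
$$\psi(z)=\tfrac12|\Lambda z|^2+\sigma\tilde V(\Lambda z).$$
The hypothesis on $\sigma$ gives $\sigma m\le\epsilon:=(1-1/\rho)/2$. The Hessian of $\psi$ therefore lies between $(1-\epsilon)\lambda^{-2}I$ and $(1+\epsilon)\lambda^2I$. Since $\lambda^2\le(1+\rho)/2=\rho(1-\epsilon)$, we have $\psi\in\mathcal C_\rho$ for every value of $\Gamma$.

*Geometry of the sample.* Put $u^i=\Lambda Z^i$. Let $\mathcal A$ be the event that all $|u^i|\ge\lambda\sqrt d/2$ and all pairwise cosines are at most $q_0=8\sqrt{\log n/d}$ in absolute value.

A chi-square bound on the first $\lfloor d/2\rfloor$ coordinates gives $\mathbb P(|u^i|<\lambda\sqrt d/2)\le e^{-cd}$. For $i\ne i'$, the variable $\langle u^i,u^{i'}\rangle/|u^{i'}|$ is conditionally centered normal with variance at most $\lambda^2$. Its absolute value exceeds $4\lambda\sqrt{\log n}$ with probability at most $2n^{-8}$. Thus, for small $c_0$,
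$$\mathbb P(\mathcal A^c)\le ne^{-cd}+2n^{-6}\le\frac1{3n},\qquad q_0\le\Big(\frac{\log n}{ed}\Big)^{1/4}=n^{-\delta/4}.$$

*Comparison of the laws.* Condition on $Z^1,\dots,Z^n$ and suppose that $\mathcal A$ holds. By (4), except with probability $ne^{-d}\le1/(3n)$,
$$\nabla\psi(Z^i)=\Lambda^2Z^i+\sigma\Lambda\nabla V(u^i)\quad\text{for all }i.$$
The vector $(\nabla V(u^i))_{i\le n}$ is centered Gaussian. Write its covariance as $I+K$. By Lemma 1(a), the diagonal blocks of $K$ vanish. By Lemma 1(b),
$$\|K\|_{\rm F}\le4kn\sqrt d\,q_0^{k-2}\le4kn\sqrt d\,n^{-12}\le\frac1{3n}.$$
The Kullback–Leibler divergence of $N(0,I+K)$ from $N(0,I)$ equals $\frac12\{\operatorname{tr}K-\log\det(I+K)\}$, which is at most $\|K\|_{\rm F}^2/2$. By Pinsker's inequality, their total variation distance is at most $1/(3n)$. Adding the three errors proves the theorem. ∎

### S.5 Proofs of Theorem 2 and Corollary 1

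Take $\lambda^2=(1+\rho)/2$, $\tau=32\underline\eta$ and $\sigma^2=\tau/\lambda^2$. Since $\lambda^2(1-1/\rho)\ge(\rho-1)/2$, Theorem 1 applies when the constant in $\underline\eta$ is small. We may also assume $\tau\le\min\{1,(\rho-1)^2/4\}$.

The matrix $\Omega=\sigma^2\Lambda^{-2}$ is diagonal with entries in $[0,\tau]$, and at least $d/2$ of them equal $\tau$. We have
$$\Lambda^2Z+\sigma\Lambda\xi=AZ',\qquad Z'=(I+\Omega)^{-1/2}(Z+\Omega^{1/2}\xi)\sim Q,\qquad A=\Lambda^2(I+\Omega)^{1/2}.$$
The eigenvalues of $A$ are $\sqrt{\lambda^4+\tau}$ and $\lambda^{-2}\sqrt{1+\tau}$. Both lie in $[1/\rho,\rho]$, so $z\mapsto Az$ is an admissible transformation.

*The graph.* Let $Z_3\sim Q$. For $j=1,2$, set $X_j=Z_j=(Z_3+\sqrt3\,\varepsilon_j)/2$ with independent $\varepsilon_j\sim Q$. Let any further nodes be independent with law $Q$. Consider
$$H_0:\ X_3=\nabla\psi(Z_3),\qquad\qquad H_1:\ X_3=AZ_3',$$
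where $\psi$ is drawn once as in Theorem 1. The other nodes are generated from $Z_3$ in the same way under both hypotheses. The two laws of the data are therefore within total variation $1/n$.

Under either hypothesis, the latent covariance of nodes $1,2,3$ splits over the $d$ attributes into matrices
$$\Sigma(t)=\begin{pmatrix}1&\frac14&b\\\frac14&1&b\\b&b&1\end{pmatrix},\qquad
\Sigma(t)^{-1}=\frac1{\frac{15}{16}-\frac32b^2}\begin{pmatrix}1-b^2&b^2-\frac14&-\frac34b\\b^2-\frac14&1-b^2&-\frac34b\\-\frac34b&-\frac34b&\frac{15}{16}\end{pmatrix},$$
with $b=1/(2\sqrt{1+t})$. Under $H_0$ we have $t=0$, and under $H_1$ it is the corresponding entry of $\Omega$.

For $0\le t\le1$, the denominator lies in $[9/16,3/4]$. Maximizing each entry of the inverse in absolute value over $t$ gives row sums at most $3$, so (B1) holds. In absolute value, the $(1,3)$ and $(2,3)$ entries are at least $1/3$. The $(1,2)$ entry is at least $t/6$ and vanishes at $t=0$.

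Thus $H_0$ has the path $1-3-2$ as its graph, while $H_1$ has the triangle, with $\|\Theta_{12}\|_*\ge\tau d/12\ge\theta d$. All these distributions lie in $\mathcal P(\rho,\kappa,\theta)$. Any estimator errs with probability at least $(1-1/n)/2\ge1/3$ under $H_1$ or under the mixture $H_0$. In the latter case it does so for some fixed $\psi$.

*The covariance.* The rotation-invariant quantity $\|\Sigma_{13}\|_*/d$ differs between the hypotheses by at least
$$\{1-(1+\tau)^{-1/2}\}/4\ge\tau/16=2\underline\eta.$$
No value of $\hat\Sigma$ has $\Delta<\underline\eta$ under both, so the same testing argument applies.

*The scores.* Take $\Sigma=I$, and use the random potential at node 1 only. In the Gaussian experiment of Theorem 1, the $Z_1^i$ are conditionally independent given the data, with covariance $\Omega(I+\Omega)^{-1}$. Let $\zeta^i$ be independent centered Gaussian vectors with this covariance.

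By Anderson's inequality, translating a symmetric convex set cannot increase its centered Gaussian measure. Hence $\sum_i|\hat Z_1^i-Z_1^i|$ is stochastically at least $\sum_i|\zeta^i|$. A chi-square bound gives $|\zeta^i|^2\ge\tau d/8$ for all $i$, except with probability $ne^{-cd}\le1/n$. Theorem 1 compares the joint laws of scores and data, so $L(\hat Z)^2\ge\tau/8$ with probability at least $1-2/n$ under the mixture. This proves Theorem 2.

For Corollary 1, suppose that $d\ge\gamma(\log n/\log\log n)^2$ along a subsequence, for some $\gamma>0$. Then eventually $n\le e^{c_0d}$. If $d\le n$, then $\sqrt d\,\delta_{n,d}\ge\sqrt\gamma/2$ for large $n$, so $\sqrt d\,\underline\eta$ stays away from zero. If $d>n$, apply Theorem 2 with the larger sample size $d$, for which $\delta_{d,d}\to1$. ∎

### S.6 Proof of Lemma 4

Let $k$ be the largest integer with $\binom{d+k}k\le M^2$. We first check that $k+1\ge c/\delta_{n,d}$. Put $y=ed/\log n\ge e$. For an integer $1\le j\le c/\delta_{n,d}=c\log n/\log y$,
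$$\log\binom{d+j}j\le j\log\frac{2ed}j\le\frac{c\log n}{\log y}\log\frac{2y\log y}c\le c\Big(2+\log\frac2c\Big)\log n.$$
This is at most $2c_0\log n$ for small $c$, as required.

Let $\Pi$ be the projection in $L^2(Q;\mathbb R^d)$ onto polynomials of degree at most $k$. If a Lipschitz field $g$ has Hermite components $g_j$, then $\int\|Dg\|_{\rm F}^2\,dQ=\sum_jj\|g_j\|^2$. For $g=\nabla\psi-\nabla\chi$ with $\psi,\chi\in\mathcal C_\rho$, we have $\|Dg\|_{\rm op}\le\rho-1/\rho$ almost everywhere. Hence
$$\|g\|^2_{L^2(Q)}\le\|\Pi g\|^2_{L^2(Q)}+\frac{(\rho-1/\rho)^2d}{k+1}.$$
The set $\{\Pi\nabla\psi:\psi\in\mathcal F\}$ lies in a ball of radius $2M^2$ in a space of dimension at most $dM^2$. Choose a maximal $1/n$-separated subset, and let $\mathcal N$ contain one preimage in $\mathcal F$ of each of its points. A volume comparison gives $\log|\mathcal N|\le dM^2\log(5nM^2)$. This is $\operatorname{poly}(M)$ because $\log n\le d\le M$. ∎

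### S.7 Proof of Lemma 5

Write $W_j-\mathbb EW_j=B_jZ_j+R_j$, where $R_j$ is centered and uncorrelated with $Z_j$. Then
$$\|B_j-I\|_{\rm F}^2+\mathbb E|R_j|^2\le\alpha.$$
Since $R_j$ is a function of $Z_j$ and $\mathbb E(Z_l\mid Z_j)$ is linear, $R_j$ is uncorrelated with every $Z_l$. Therefore
$$S_{jl}=B_j\Sigma_{jl}B_l^{\mathsf T}+\mathbb ER_jR_l^{\mathsf T},\qquad\|\mathbb ER_jR_l^{\mathsf T}\|_*\le\mathbb E|R_j||R_l|\le\alpha.\tag{5}$$

Let $H_j=h(S_{jj})$ and $K_j=H_jB_j$. Then $\|H_j\|_{\rm op}\le2$ and $K_jK_j^{\mathsf T}\preceq H_jS_{jj}H_j\preceq I$.

The trace of $I-H_jS_{jj}H_j$ is at most the number of eigenvalues of $S_{jj}$ below $1/4$. Since $S_{jj}\succeq B_jB_j^{\mathsf T}$, this is at most the number of singular values of $B_j$ below $1/2$, which is at most $4\|B_j-I\|_{\rm F}^2$. Consequently,
$$\operatorname{tr}(I-K_jK_j^{\mathsf T})\le4\|B_j-I\|_{\rm F}^2+4\mathbb E|R_j|^2\le4\alpha.$$

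Let $O_j$ be an orthogonal polar factor of $K_j$. The singular values $s_i$ of $K_j$ lie in $[0,1]$, so
$$\|K_j-O_j\|_*=\sum_i(1-s_i)\le\sum_i(1-s_i^2)\le4\alpha.$$
As $\|\Sigma_{jl}\|_{\rm op}\le1$, we get $\|K_j\Sigma_{jl}K_l^{\mathsf T}-O_j\Sigma_{jl}O_l^{\mathsf T}\|_*\le8\alpha$. The remainder in (5) contributes at most $4\alpha$ after whitening. ∎

### S.8 Proofs of Theorem 3 and Corollary 2

By (B3), $d$, $\rho$ and $\log p$ are at most $M$. Gaussian concentration gives $\max_j|Z_j^1|\le M$ except with probability $e^{-M}$. Condition on such a value of $Z^1$.

For a new observation, $Y_j=X_j-X_j^1$ equals $\nabla\psi_j^\circ(Z_j)$, where
$$\psi_j^\circ(z)=\psi_j(z)-\psi_j(0)-\langle X_j^1,z\rangle.$$
This potential lies in $\mathcal F$, since $|\nabla\psi_j^\circ(0)|\le\rho|Z_j^1|\le M^2$.

*Concentration.* For $\chi\in\mathcal F$,
$$|\nabla\chi^*(y)|\le\rho|y-\nabla\chi(0)|,\qquad0\le\chi^*(y)\le\rho|y-\nabla\chi(0)|^2/2.$$
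Consider, for all $j,l$ and all $\chi,\tilde\chi\in\mathcal N$, the variables $\chi^*(Y_j)$ and $|\nabla\chi^*(Y_j)-Z_j|^2$, and the entries of $\nabla\chi^*(Y_j)$ and $\nabla\chi^*(Y_j)\nabla\tilde\chi^*(Y_l)^{\mathsf T}$. Each has subexponential norm $\operatorname{poly}(M)$, and there are $\exp\{\operatorname{poly}(M)\}$ of them.

By Bernstein's inequality, except with probability $e^{-M}$, all their averages over $i\ge2$ are within $\operatorname{poly}(M)n^{-1/2}$ of their means. The two failure probabilities total at most $2e^{-d}\le1/n$. For small $c_0$, each error of the form $\operatorname{poly}(M)n^{-1/2}$ below is at most
$$n^{-1/4}\le d^{-2}\le(\rho^2-1)^2d\,\delta_{n,d}.\tag{6}$$

*The scores.* Strong convexity of $\chi$ and smoothness of $\chi^*$ give, for all $y$ and $z$,
$$\frac1{2\rho}|\nabla\chi^*(y)-z|^2\le\chi^*(y)+\chi(z)-\langle y,z\rangle\le\frac\rho2|y-\nabla\chi(z)|^2.$$
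At $(y,z)=(Y_j,Z_j)$, the mean of the middle term is the population version of criterion (2), up to a constant independent of $\chi$. Hold $\hat\psi_j$ fixed and put $W_j=\nabla\hat\psi_j^*(Y_j)$. Lemma 4 and (6) yield
$$\mathbb E|W_j-Z_j|^2\le\rho^2\min_{\chi\in\mathcal N}\|\nabla\chi-\nabla\psi_j^\circ\|^2_{L^2(Q)}+\operatorname{poly}(M)n^{-1/2}\le C(\rho^2-1)^2d\,\delta_{n,d}.$$
Uniform concentration transfers this bound to the sample. The term $i=1$ adds $\operatorname{poly}(M)/n$. The Cauchy–Schwarz inequality then gives $L(\hat Z)^2\le\bar\eta$.

*The covariance.* Let $S$ be the covariance of $W$. Uniform concentration gives $\|\hat S_{jl}-S_{jl}\|_{\rm F}\le\operatorname{poly}(M)n^{-1/2}$. The function $h$ is bounded by $2$ and is 4-Lipschitz, hence also 4-Lipschitz on symmetric matrices in Frobenius norm. Thus
$$\|\hat\Sigma_{jl}-h(S_{jj})S_{jl}h(S_{ll})\|_*\le\operatorname{poly}(M)n^{-1/2}.$$
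Lemma 5 and (6) give $\Delta(\hat\Sigma)\le\bar\eta$.

*The graph.* Let $\Sigma^O$ be the rotation of $\Sigma$ that attains $\Delta(\hat\Sigma)$. It lies in $\mathcal S(\kappa,\theta)$ and has graph $\mathcal G$. By the definition of $\check\Sigma$, every block of $\check\Sigma-\Sigma^O$ has nuclear norm at most $2\bar\eta d$. The inverses satisfy $\check\Theta-\Theta^O=\check\Theta(\Sigma^O-\check\Sigma)\Theta^O$, so (B1) gives
$$\max_{j,l}\|\check\Theta_{jl}-\Theta^O_{jl}\|_*\le2\kappa^2\bar\eta d<\theta d.$$
Both matrices satisfy (B2), so their graphs agree. This proves Theorem 3.

For Corollary 2, fix $b>0$ and let $x=\theta d$ and $n=\lceil x^{b/\theta}\rceil$. If $x$ is large and $\theta$ is small in terms of $b$, then
$$\frac\theta{2b}\le\delta_{n,d}\le\frac{2\theta}b,\qquad\frac{\log n}d\le\frac{2b\log x}x\le c_0.$$
Also $\log d\le\{1+\log(1/\theta)\}\log x\le c_0\log n$. Hence (B3) holds for $p\le e^d$ and large $d$. Taking $b$ small in Theorem 2 and large in Theorem 3 gives the two bounds. The lower bound extends to smaller samples because observations can be discarded. ∎

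### S.9 Proof of Theorem 4

For the lower bounds, apply Theorem 1 to the first $r$ attributes and leave the others unchanged. In Section S.5 this pads $\Omega$ with zeros, and at least $r/2$ of its entries equal $\tau$. The normalized edge strength, covariance separation and squared score error each acquire the factor $r/d$.

For the upper bounds, only the net changes. After centering, the gradient of (3) has the form
$$z\mapsto U\nabla\phi(U^{\mathsf T}z)+(I-UU^{\mathsf T})z+v,$$
where we may take $\phi(0)=0$, $\nabla\phi(0)=0$ and $|v|\le M^2$. For fixed $(U,v)$, this depends isometrically on $\nabla\phi$ in Gaussian $L^2$. For fixed $\phi$, it is $\operatorname{poly}(M)$-Lipschitz in $(U,v)$.

Combine the net of Section S.6 in dimension $r$ with $1/n$-nets for $U$ and $v$. The result is a subset of $\mathcal F$ with log-cardinality $\operatorname{poly}(M)$ and squared covering radius at most
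$$C(\rho-1/\rho)^2r\,\delta_{n,r}+\operatorname{poly}(M)n^{-2}.$$
Since $r\delta_{n,r}\ge1$, inequality (6) and the rest of the proof of Theorem 3 hold with $r\delta_{n,r}$ in place of $d\delta_{n,d}$. ∎
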